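\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\qm}{q_{\max}}

\begin{document}
\title[Uniform guarantees for greedy quantization]{Greedy Post-training Quantization with Guarantees Uniform in the Weights and the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
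A trained neural network becomes cheaper to deploy when each weight is stored with a few bits, and greedy path-following quantization (GPFQ) selects these bits deterministically in linear time. Its known guarantees concern a single layer and a weight vector that is independent of the data. We prove that, under a small-ball condition, one event of high probability controls GPFQ for all finite alphabets, all weight vectors slightly inside the range of the alphabet, and all small perturbations of the data. For $m$ samples and $N$ weights, and for uniform, Bernoulli or Gaussian data, the factor $m\log N$ in the square error drops to $m+\log N$. For data drawn from a ball we determine the exact order, which no one-pass quantizer improves. Since the perturbation may be the error inherited from earlier layers, we obtain bounds for entire wide networks in which the error does not accumulate with depth. For example, GPFQ tracks wide random $\tanh$ networks to exponential depth with one bit per weight. We also show that the second-moment hypothesis in the earlier analysis of GPFQ is insufficient for finite alphabets.
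\end{abstract}
\maketitle

\section{Introduction}
The size of modern neural networks makes them costly to store and to evaluate. Post-training quantization reduces this cost without any retraining. Given a calibration matrix $X\in\R^{m\times N}$ whose rows are samples, it replaces each neuron $w\in\R^N$ by a vector $q$ with entries in a small alphabet, aiming for $Xq\approx Xw$.

Two features of this task resist probabilistic analysis. First, the weights were learned, possibly from the calibration samples, so they need not be independent of $X$. Second, after the first layer the quantized network receives a different input $\Xt$, which depends on all earlier rounding decisions. We handle both by proving a bound that holds for all $w$ and all nearby $\Xt$ at once.

\subsection{Related Work}
Lybrand and Saab \cite{LS} introduced GPFQ and analyzed it for Gaussian data and a ternary alphabet. Our starting point is the main theorem of Zhang, Zhou and Saab \cite[Theorem 3.1]{ZZS}. It concerns independent columns with
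\begin{equation}\label{eq:second}
\|X_t\|\le r,\qquad \E\frac{\langle X_t,v\rangle^2}{\|X_t\|^2}\ge s_0^2\quad\text{for all unit vectors }v,
\end{equation}
and a fixed $w$ in the range of a finite alphabet with step size $\delta$. It asserts that, with high probability, the running errors $u_t=\sum_{j\le t}(w_j-q_j)X_j$ satisfy
\begin{equation}\label{eq:old}
\max_{t\le N}\|u_t\|^2\le \delta^2r^2s_0^{-2}\log N.
\end{equation}
In its applications $s_0^{-2}=m$, and the relative square error is of order at most $m\log N/N$.

Later guarantees are for other algorithms. Maly and Saab \cite{MS} reach the same rate by preprocessing the weights. Zhang and Saab \cite{SPFQ} identify the dependencies created by deterministic rounding as the obstacle to a multi-layer analysis, and avoid it by rounding at random. For Gaussian ReLU networks of depth $L$ they prove the relative bound $m(\log N)^{L+1}/N$, using an infinite alphabet or, under further conditions, $O(\log\log N)$ bits. Layer-wise bounds for OPTQ and Qronos appear in \cite{OPTQ}. Guo \cite{Guo} studies when compensating inherited error helps, with positive results for unbiased rounding noise.

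The problem is also related to online vector balancing. In fixed dimension, Aru, Narayanan, Scott and Venkatesan \cite{ANSV} showed that greedy signs for random vectors in a ball give square error of order $\log N/\log\log N$, which is optimal online. For any sequence fixed in advance, the randomized rules of Kulkarni, Reis and Rothvoss \cite{KRR} and Aden-Ali \cite{AA} give square error $O(r^2(m+\log N))$, the latter in linear time. Offline, Beck--Fiala rounding \cite{BF} leaves only $m$ weights off the grid and leads to a final square error $O(\delta^2r^2m)$. Thus the order $m+\log N$ was already attainable by other methods for one prescribed instance. We ask what GPFQ itself achieves when the weights, and a perturbation of the data, are chosen with full knowledge of $X$.

\subsection{Contribution}
We leave the algorithm unchanged and make three contributions.

\textbf{1.} We prove a uniform and robust bound (Theorem~\ref{thm:main}). Under a small-ball condition, which holds for every data model worked out in \cite{ZZS} and allows dependent and unbounded columns,
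\[
\sup_{w,\,\Xt}\ \max_{t\le N}\Bigl\|\sum_{j\le t}(w_jX_j-q_j\Xt_j)\Bigr\|^2\lesssim\delta^2r^2\,(s^{-2}+\log N)
\]
with high probability. Here $s^{-2}\asymp m$ in the standard examples. The supremum is over all weights that stay a fixed fraction of a step away from the ends of the alphabet, and over all $\Xt$ close to $X$. For data from a ball we obtain the exact order for all $N\ge m\ge2$.

\textbf{2.} We deduce what are, to our knowledge, the first error bounds for deterministic GPFQ on multi-layer networks (Section~\ref{sec:deep}). The hypotheses involve only the unquantized network, and the bounds contain no product of Lipschitz constants. They need widths of order at least $m^2$, so they do not supersede \cite{SPFQ} for narrower networks.

\textbf{3.} We show that \eqref{eq:second} does not imply \eqref{eq:old}: the square error can be of order $N$ when $s_0^2=1/3$ (Theorem~\ref{thm:counter}). A change of hypothesis is therefore unavoidable. We also show that uniformity fails if weights may reach the ends of the alphabet, and we give a corrected bound for a fixed neuron in that case.

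The main new step is Lemma~\ref{lem:path}, which compresses every possible error trajectory into a short code. Its proof adapts an idea from online learning, namely to describe a sequence by the few mistakes of a predictor \cite{BPS}, here with a moving target as in \cite{HW}. The use of a small-ball hypothesis follows \cite{Men}, and the inspection of a time window preceding the first large error follows \cite{ANSV}. All our bounds concern the calibration data.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $X_t$ for the $t$-th column of $X$. A \emph{block} is a sequence of consecutive columns. The letters $c,C$ stand for positive constants, whose dependence on parameters is indicated.

An \emph{alphabet} is a finite set $\A\subset\R$ with $\max\A=-\min\A=\qm>0$. Its \emph{step size} $\delta$ is the largest gap between consecutive elements, so $\delta\le2\qm$. Examples are $\{\pm\qm\}$ and the midtread alphabets $\A_K^\delta=\{k\delta:k\in\Z,\ |k|\le K\}$, $K\geq 1$. A vector $w$ has \emph{margin} $\gamma\in(0,1]$ if $\|w\|_\infty\le\qm-\gamma\delta$.

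Let $r>0$ and $s,p\in(0,1]$. A random vector $Y\in\R^m$ is \emph{$(r,s,p)$-spread} if
\[
\E e^{\|Y\|^2/r^2}\le e\quad\text{and}\quad\prob\bigl(|\langle Y,v\rangle|\ge s\max\{r,\|Y\|\}\bigr)\ge p\quad\text{for all unit vectors }v.
\]
The first condition holds whenever $\|Y\|\le r$. Applying the second to an orthonormal basis gives $mps^2\le1$. A sequence is $(r,s,p)$-spread if, almost surely, each term is $(r,s,p)$-spread conditionally on the preceding terms of that sequence.

\subsection{GPFQ}
Given $X,\Xt\in\R^{m\times N}$ and $w\in\R^N$, GPFQ \cite{LS,ZZS} computes
\begin{equation}\label{eq:gpfq}
\begin{cases}
u_0=0,\\
q_t\in\argmin_{q\in\A}\|u_{t-1}+w_tX_t-q\Xt_t\|,\\
u_t=u_{t-1}+w_tX_t-q_t\Xt_t.
\end{cases}
\end{equation}
Ties may be broken arbitrarily. The final error is $u_N=Xw-\Xt q$.

Consider a network with weight matrices $W^{(i)}\in\R^{N_{i-1}\times N_i}$, $1\le i\le L$, and an entrywise activation $\varphi$. Put $X^{(0)}=\Xt^{(0)}=X$ and
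\[
X^{(i)}=\varphi(X^{(i-1)}W^{(i)}),\qquad \Xt^{(i)}=\varphi(\Xt^{(i-1)}Q^{(i)}).
\]
Each column of $Q^{(i)}$ is obtained from the corresponding column of $W^{(i)}$ by running \eqref{eq:gpfq} on the pair $(X^{(i-1)},\Xt^{(i-1)})$.

\section{New Theoretical Results for GPFQ}
In this section we treat one layer. We first prove the general bound and then apply it to particular kinds of data.

\subsection{Spread Input Data}
\begin{theorem}[Spread input data]\label{thm:main}
For $p,\gamma\in(0,1]$ there is a constant $C(p,\gamma)$ with the following property. Let $\epsilon\in(0,1)$ and
\[
\Lambda\ge C(p,\gamma)\Bigl(\frac1{s^2}+\log\frac{2N}{\epsilon}\Bigr).
\]
Suppose that every block of at most $\Lambda$ columns of $X\in\R^{m\times N}$ is $(r,s,p)$-spread. Then, with probability at least $1-\epsilon$, the iteration \eqref{eq:gpfq} satisfies
\begin{equation}\label{eq:stable}
\max_t\|X_t-\Xt_t\|\le\frac{\delta r}{\qm\sqrt\Lambda}\quad\Longrightarrow\quad\max_{t\le N}\|u_t\|^2\le\Lambda\delta^2r^2
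\end{equation}
simultaneously for all alphabets, all $w\in\R^N$ with margin $\gamma$, and all $\Xt\in\R^{m\times N}$.
\end{theorem}

With $\gamma$ understood, we call a matrix $X$ with this simultaneous property \emph{$(r,\Lambda)$-stable}. Stability persists when $\Lambda$ increases.

\begin{proof}
\emph{Step 1: a deterministic criterion.} Let $n\in\mathbb N$, $\theta\in(0,1/4]$ and $M=150/(\gamma\sqrt\theta)$. We claim that $X$ is $(r,25M^2n)$-stable provided that
\begin{enumerate}
\item[(i)] every block of at most $n$ columns has $\sum\|X_t\|^2\le2nr^2$;
\item[(ii)] on every block of exactly $n$ columns, all slow paths satisfy \eqref{eq:path}.
\end{enumerate}
Slow paths are defined just before Lemma~\ref{lem:path}.

Rescale so that $\delta=r=1$, and put $R=M\sqrt n\ge300$. The vectors $E_t=X_t-\Xt_t$ then satisfy $\|E_t\|\le\kappa$, where
\[
\qm\kappa=\frac1{5R},\qquad\kappa\le\frac2{5R}.
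\]
By (i), $\sum\|\Xt_t\|^2\le4n$ on every block of at most $n$ columns. Define
\[
\rho_t=w_t-q_t,\qquad u_t'=u_{t-1}+w_tE_t,\qquad D_t=\|u_t\|^2-\|u_t'\|^2.
\]
Then $u_t=u_t'+\rho_t\Xt_t$, and Lemma~\ref{lem:step} applies to $D_t$ with $u=u_t'$ and $x=\Xt_t$.

Suppose that $\|u_T\|>2R$ for some $T$, and take the first such $T$. For $t\le T$,
\begin{equation}\label{eq:increment}
\|u_t\|^2-\|u_{t-1}\|^2\le D_t+\frac45+\frac1{25R^2}\le D_t+1.
\end{equation}
By Lemma~\ref{lem:step}(a), $\|u_T\|^2-\|u_t\|^2\le2n\le2R^2$ for $\max\{0,T-n\}\le t<T$. Hence $R\le\|u_t\|\le2R$ for these $t$. Since $u_0=0$, it follows that $T>n$.

All sums below run over $T-n<t\le T$. As $\|u_T\|>\|u_{T-n}\|$, inequality \eqref{eq:increment} gives $\sum D_t\ge-n$. Parts (b) and (c) of Lemma~\ref{lem:step} now yield
\[
\sum\rho_t^2\|\Xt_t\|^2\le6n,\qquad\sum|\langle\Xt_t,u_t'\rangle|\le\frac{3n}\gamma.
\]
We transfer these bounds to $X$. By the Cauchy--Schwarz inequality,
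\begin{equation}\label{eq:length}
\sum|\rho_t|\|X_t\|\le\sqrt6\,n+2\qm\kappa n\le3n.
\end{equation}
Moreover, $\langle X_t,u_{t-1}\rangle=\langle\Xt_t,u_t'\rangle+\langle E_t,u_{t-1}\rangle-w_t\langle\Xt_t,E_t\rangle$, so
\begin{equation}\label{eq:small}
\sum|\langle X_t,u_{t-1}\rangle|\le\frac{3n}\gamma+2R\kappa n+2\qm\kappa n\le\frac{4n}\gamma.
\end{equation}

On the other hand, $u_t=u_{t-1}+\rho_tX_t+q_tE_t$. We have $3n/R\le\sqrt{\theta n}/50$ and $\sum\|q_tE_t\|/R\le n/(5R^2)\le1/4$. By \eqref{eq:length}, the vectors $u_t/R$, $T-n\le t\le T$, therefore form a slow path. Condition (ii) gives
\[
\sum|\langle X_t,u_{t-1}\rangle|\ge R\sqrt{\theta n}=\frac{150n}\gamma,
\]
contradicting \eqref{eq:small}. Thus $\|u_t\|^2\le4M^2n$ for all $t$, which proves the claim.

\emph{Step 2: the criterion holds with high probability.} Choose $\theta=\theta(p)\le p/4$ such that $\theta(2+\log(1+1/\theta))\le p/32$. Let $n=\lceil C_1(s^{-2}+\log(2N/\epsilon))\rceil$. Since $m\le1/(ps^2)$, we can take $C_1=C_1(p)$ so large that
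\[
\theta n\ge64/s^2,\qquad m\log33\le pn/32,\qquad 2Ne^{-pn/16}\le\epsilon.
\]
Choose $C(p,\gamma)$ so that $\Lambda\ge25M^2n$. Chernoff's inequality gives $\prob(\mathrm{Bin}(n,p)\le pn/2)\le e^{-pn/8}$. By Lemma~\ref{lem:path}, a given block thus violates (ii) with probability at most $e^{-pn/16}$. A block of at most $n$ columns has $\E\exp(\sum\|X_t\|^2/r^2)\le e^n$, so it violates (i) with probability at most $e^{-n}$. A union bound over the at most $N$ blocks of length $\min\{n,N\}$ finishes the proof.
\end{proof}

\subsubsection{Uniformly Distributed Data}
For data from a ball the parameter $p$ can be taken close to one, and the same criterion gives more. Put
\[
\Gamma=m+\frac{\log N}{\log(e+m^{-1}\log N)}.
\]

\begin{corollary}\label{cor:ball}
Let the columns of $X$ be independent and uniform in the centered ball of radius $r$ in $\R^m$. With probability at least $1-N^{-2}$, the matrix $X$ is $(r,C\gamma^{-2}\Gamma)$-stable.
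\end{corollary}

\begin{proof}
Condition (i) always holds. For a unit vector $v$, the density of $\langle X_t,v\rangle/r$ is at most $\sqrt m$. For $n>1024m$, the columns are therefore spread with $s=16/\sqrt n$ and $1-p=32\sqrt{m/n}$. Apply Lemma~\ref{lem:path} with $\theta=1/4$. Since $\prob(\mathrm{Bin}(n,p)\le n/2)\le2^n(1-p)^{n/2}$, a block violates (ii) with probability at most $(C_0m/n)^{n/4}$, where $C_0\ge1024$ is absolute.

Set $x=m^{-1}\log N$ and $n=\lceil eC_0\Gamma\rceil$. Then
\[
\frac n{C_0m}\ge\frac{e(1+x)}{\log(e+x)}\ge\sqrt{e+x}.
\]
The failure probability for a block is thus at most $(e+x)^{-n/8}\le N^{-3}$. Take a union bound and apply Step 1.
\end{proof}

When $\|Xw\|^2\gtrsim Nr^2$, as for the generic neurons of \cite{ZZS}, the relative square error is $O_\gamma(\delta^2\Gamma/N)$. This is $O_\gamma(\delta^2m/N)$ for all $N\le e^m$. Theorem~\ref{thm:lower} gives a matching lower bound on the error.

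\subsubsection{Symmetric Bernoulli Data}
Let the entries of $X$ be independent random signs, so $r=\sqrt m$. For a unit vector $v$ we have $\E\langle X_t,v\rangle^2=1$ and $\E\langle X_t,v\rangle^4\le3$. The Paley--Zygmund inequality gives $s^2=1/(2m)$ and $p=1/12$. Taking $\epsilon=N^{-2}$, we obtain the uniform bound $C_\gamma\delta^2m(m+\log N)$ in place of $\delta^2m^2\log N$.

If $\log N\lesssim m$ and $\qm\lesssim\delta$, then \eqref{eq:stable} tolerates perturbations of a small constant norm, and this order is optimal. Indeed, erasing the first row of $X$ moves each column by $1$. For $w_t=\delta X_{1t}/2$, the first coordinate of $Xw-\Xt q$ is then $N\delta/2$ for every $q$.

\subsubsection{Fixed Data in Random Order}\label{sec:order}
No model for the data is needed if the order of the columns is random. Suppose that a fixed matrix satisfies
\begin{equation}\label{eq:empirical}
\max_t\|X_t\|\le r,\qquad\#\{t:|\langle X_t,v\rangle|\ge sr\}\ge2pN\quad\text{for all unit vectors }v.
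\end{equation}
Permute its columns uniformly at random, and suppose that $\Lambda\le pN$. While a block of at most $\Lambda$ columns is revealed, at least $pN$ of the columns counted in \eqref{eq:empirical} remain available. Every such block is therefore $(r,s,p)$-spread, and Theorem~\ref{thm:main} applies. One permutation serves all neurons.

\subsection{Gaussian Clusters}
In the cluster model of \cite[Theorem 3.2]{ZZS}, the columns are independent with $X_t\sim\mathcal N(\mu_t,\sigma^2I_m)$. Put $J=1+\sigma^{-2}\max_t\|\mu_t\|_\infty^2$ and $r^2=4mJ\sigma^2$. Then
\[
\E e^{\|X_t\|^2/r^2}=\Bigl(1-\frac1{2mJ}\Bigr)^{-m/2}\exp\Bigl(\frac{\|\mu_t\|^2}{r^2-2\sigma^2}\Bigr)\le e^{\frac1{2J}+\frac{J-1}{2J}}\le e.
\]
Also $\prob(\|X_t\|>r)\le1/4$, and $\prob(|\langle X_t,v\rangle|<\sigma/2)\le1/\sqrt{2\pi}$ for every unit vector $v$. Hence the columns are spread with $s^{-2}=16mJ$ and $p=1/3$. Theorem~\ref{thm:main} gives the uniform bound
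\[
\max_t\|u_t\|^2\le C_\gamma\delta^2\sigma^2mJ\bigl(mJ+\log(2N/\epsilon)\bigr).
\]
The bound stated in \cite{ZZS} for a fixed neuron has order $\delta^2\sigma^2m^2J^2\log N$.

\subsection{Weights at the Edge of the Alphabet}
For one fixed neuron no margin is needed. The next result, proved in Appendix~\ref{app:edge}, repairs the moment generating function argument of \cite{ZZS} by a drift estimate in the spirit of \cite{Haj}. Its hypothesis holds for every $(r,s,p)$-spread sequence.

\begin{proposition}[A fixed neuron]\label{prop:fixed}
Suppose that, conditionally on the preceding columns, each $X_t$ satisfies $\E e^{\|X_t\|^2/r^2}\le e$ and $\E\min\{1,|\langle X_t,v\rangle|/(sr)\}\ge p$ for all unit vectors $v$. Let $\Xt=X$, and fix an alphabet and $w$ with $\|w\|_\infty\le\qm$. For each $t$, with probability at least $1-\epsilon$,
\[
\|u_t\|^2\le\delta^2r^2\Bigl(\frac{16}{p^2s^2}+\frac4p\log\frac4{p\epsilon}\Bigr).
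\]
\end{proposition}

\section{Multi-layer Networks and Error Analysis}\label{sec:deep}
The conclusion of \eqref{eq:stable} does not depend on the size of the perturbation, as long as the perturbation is tolerated. A layer therefore does not pass on the error that it inherits.

\begin{theorem}[Multi-layer networks]\label{thm:deep}
Let $\varphi$ be $\xi$-Lipschitz. Suppose that layer $i$ uses an alphabet with step size $\delta_i$ and largest element $K_i\delta_i$, and that all its neurons have margin $\gamma$. Suppose that $X^{(i)}$ is $(r_i,\Lambda)$-stable for $0\le i<L$, and that
\begin{equation}\label{eq:width}
\xi\Lambda K_{i+1}\delta_ir_{i-1}\le r_i\qquad(1\le i<L).
\end{equation}
Then
\begin{equation}\label{eq:deep}
\max_{j\le N_i}\|X_j^{(i)}-\Xt_j^{(i)}\|^2\le\xi^2\Lambda\delta_i^2r_{i-1}^2\qquad(1\le i\le L).
\end{equation}

In particular, fix any network and data such that $X^{(i)}$ satisfies \eqref{eq:empirical} with parameters $(r_i,s,p)$ for $0\le i<L$. Let $\Lambda=C(p,\gamma)(s^{-2}+\log(2L\max_iN_i/\epsilon))$, and assume \eqref{eq:width} and $\Lambda\le p\min_{i<L}N_i$. If each layer processes its inputs in a uniformly random order, then \eqref{eq:deep} holds with probability at least $1-\epsilon$.
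\end{theorem}

\begin{proof}
Since $\Xt^{(0)}=X^{(0)}$, stability of $X^{(0)}$ and the Lipschitz property give \eqref{eq:deep} for $i=1$. If \eqref{eq:deep} holds for some $i<L$, then \eqref{eq:width} gives
\[
\max_j\|X_j^{(i)}-\Xt_j^{(i)}\|\le\xi\sqrt\Lambda\,\delta_ir_{i-1}\le\frac{r_i}{K_{i+1}\sqrt\Lambda}.
\]
This is the premise of \eqref{eq:stable} for layer $i+1$, so \eqref{eq:deep} holds for $i+1$. The last assertion follows from Section~\ref{sec:order} and a union bound over the layers.
\end{proof}

In the usual scaling, $\delta_i\asymp N^{-1/2}$, the $r_i$ are comparable, and $\xi$ and $K_i$ are bounded. Then \eqref{eq:width} reads $N\gtrsim\Lambda^2$, and the square error of each neuron relative to $r_i^2$ is $O(\Lambda/N)$.

We verify all hypotheses for random $\tanh$ networks with gain $g>1$. This is the chaotic regime of \cite{Poole}, in which mean-field theory predicts that small uncorrected perturbations grow exponentially with depth.

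\begin{theorem}[One-bit deep networks]\label{thm:tanh}
Let $g>1$, $\varphi=\tanh$ and $N_0=\dots=N_L=N$. Let the entries of $X$ be random signs and the weights be uniform on $[-a,a]$, all independent, where $a=g\sqrt{3/N}$. Run GPFQ in the natural order with $\A=\{\pm2a\}$. Put $\ell=\log(2NL/\epsilon)$. If $N\ge C_g\ell(m^2+\ell)$, then with probability at least $1-\epsilon$,
\[
\max_{1\le i\le L}\frac{\|X^{(i)}-\Xt^{(i)}\|_F^2}{\|X^{(i)}\|_F^2}\le C_g\frac{m+\ell}N.
\]
\end{theorem}

For instance, if $C_gm^3\le N\le e^m$, the relative square error is $O_g(m/N)$ at every depth up to $e^m$, with probability at least $1-e^{-m}$. The proof is in Appendix~\ref{app:tanh}.

\section{Lower Bounds and a Counterexample}
Throughout this section $\Xt=X$. The two theorems are proved in Appendix~\ref{app:lower}. A \emph{one-pass quantizer} chooses $q_t$ using only $w$, the columns $X_1,\dots,X_t$, and independent randomness.

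\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N\ge m\ge2$, let $X$ be as in Corollary~\ref{cor:ball}, and let $\A=\A_K^\delta$.
\begin{enumerate}
\item[(a)] For $w_t\equiv\delta/2$, every one-pass quantizer has $\E\max_t\|u_t\|^2\ge c\,\delta^2r^2\Gamma$.
\item[(b)] With probability at least $1-\exp(-cm^{1/3}N^{2/3})$, GPFQ satisfies
\[
\sup_{\|w\|_\infty\le\qm}\|Xw-Xq\|^2\ge c\,\delta^2r^2m^{1/3}N^{2/3}.
\]
\end{enumerate}
\end{theorem}

By (a) and Corollary~\ref{cor:ball}, GPFQ on its worst neuron of margin $1/2$ is within a constant factor of the best one-pass method on a single fixed neuron. By (b), the margin cannot be dropped from Theorem~\ref{thm:main}.

\begin{theorem}[Second moments do not suffice]\label{thm:counter}
Fix $K\ge2$, and let $\A=\A_K^1$ and $w_t\equiv1/3$. Put $\tau=1/(100\sqrt N)$, and choose $p\in(0,1/3]$ and $h\in(0,1]$ with $ph=\tau/(200(K+1))$. Let the columns $X_t\in\R^2$ be independent, taking the values
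\[
(0,1/3),\quad(\tau,1),\quad(h,0)\qquad\text{with probabilities}\qquad\tfrac{1-p}2,\quad\tfrac{1-p}2,\quad p.
\]
Then \eqref{eq:second} holds with $r=2$ and $s_0^2=p$, but GPFQ has $\|Xw-Xq\|^2\ge10^{-9}N$ with probability tending to one as $N\to\infty$.
\end{theorem}

The choice $p=1/3$ contradicts \cite[Theorem 3.1]{ZZS} as stated. The gap is in \cite[Lemma A.5(1)]{ZZS}, which takes expectations separately according to whether the quantizer saturates. Saturation is a random event, and it can remove the contraction from precisely those columns that account for \eqref{eq:second}.

Short columns are not the only obstruction. If \eqref{eq:second} holds and $\|X_t\|\ge r/6$, then Proposition~\ref{prop:fixed} applies with $s=1$ and $p=s_0^2/6$. It gives the order $\delta^2r^2(s_0^{-4}+s_0^{-2}\log(1/\epsilon))$. The choice $h=1$ above has $s_0^{-4}\asymp_KN$, so the fourth power is necessary.

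\begin{remark}[Unbounded alphabets]
For $\A=\delta\Z$, the order in \eqref{eq:old} is valid under \eqref{eq:second} when $m\le N$, even uniformly in $w\in\R^N$. Let $P_t$ be the orthogonal projection onto the span of $X_t$. Then $u_t=(I-P_t)u_{t-1}+\zeta_tX_t$ with $|\zeta_t|\le\delta/2$, and the two summands are orthogonal. Put $n=\lceil s_0^{-2}\log(4mN/\epsilon)\rceil$. As for the randomized Kaczmarz method \cite{SV}, a product $\Pi$ of $n$ consecutive factors $I-P_t$ has $\E\|\Pi\|_F^2\le m(1-s_0^2)^n$. With probability at least $1-\epsilon$, all these products thus have norm at most $1/2$. Then $\|u_t\|\le\frac12\|u_{t-n}\|+\frac12\delta r\sqrt n$, where $u_j=0$ for $j\le0$. Hence $\|u_t\|^2\le\delta^2r^2n$ for all $t$ and $w$.
\end{remark}

\appendix
\section{Useful Lemmata}
\begin{lemma}[One greedy step]\label{lem:step}
Let $u,x\in\R^m$ and $w\in[-\qm,\qm]$. Let $q\in\A$ minimize $\|u+(w-q)x\|$, and put $\rho=w-q$ and $D=\|u+\rho x\|^2-\|u\|^2$. Then
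\begin{enumerate}
\item[(a)] $D\le\frac14\delta^2\|x\|^2$;
\item[(b)] $D\le\frac12(\delta^2-\rho^2)\|x\|^2$;
\item[(c)] $D\le\frac12\delta^2\|x\|^2-\gamma\delta|\langle x,u\rangle|$ if $w$ has margin $\gamma$;
\item[(d)] $D\le2\dist(w,\A)\,(\delta\|x\|^2-|\langle x,u\rangle|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $x\ne0$. Put $a=\langle x,u\rangle/\|x\|^2$. Then $q$ is a point of $\A$ nearest to $w+a$, and $d:=D/\|x\|^2=(a+\rho)^2-a^2$.

If $|w+a|\le\qm$, then $|a+\rho|\le\delta/2$, so $d\le\delta^2/4-a^2$. This gives (a). It also gives (c), because $a^2\ge\gamma\delta|a|-\delta^2/4$. Moreover, $d=2\rho(a+\rho)-\rho^2\le\delta|\rho|-\rho^2$, which gives (b).

If $|w+a|>\qm$, then $q=\sign(w+a)\qm$, so $a\rho\le0$ and $|a|>|\rho|$. Hence
\[
d=-|\rho|(2|a|-|\rho|)\le-|\rho||a|\le-\rho^2.
\]
This gives (a) and (b). It gives (c) since the margin forces $|\rho|\ge\gamma\delta$.

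For (d), put $\eta=\dist(w,\A)$. If $\eta=0$, comparison with the choice $q=w$ shows $D\le0$. Otherwise, after a reflection, the neighbors of $w$ in $\A$ are $w-\eta$ and $w+\beta$, with $\eta\le\beta\le\delta$. Thus $d\le\min\{\eta^2+2\eta a,\ \beta^2-2\beta a\}$. If $a\le(\beta-\eta)/2$, the first term is at most $2\eta(\beta-|a|)$. If $a>(\beta-\eta)/2$, the second is at most $\beta^2-(\beta-\eta)^2-2\eta a\le2\eta(\beta-|a|)$.
\end{proof}

Fix vectors $X_1,\dots,X_n\in\R^m$ and $\theta\in(0,1/4]$. We call $y_0,\dots,y_n\in\R^m$ a \emph{slow path} if $1\le\|y_t\|\le2$ for $0\le t<n$ and, for some $c_t\in\R$ and $z_t\in\R^m$,
\[
y_t=y_{t-1}+c_tX_t+z_t,\qquad\sum_{t=1}^n|c_t|\|X_t\|\le\frac{\sqrt{\theta n}}{50},\qquad\sum_{t=1}^n\|z_t\|\le\frac14.
\]
Such a path may depend on the entire sequence. Even so, it cannot remain nearly orthogonal to the incoming vectors.

\begin{lemma}[Slow paths]\label{lem:path}
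Let $X_1,\dots,X_n$ be $(r,s,p)$-spread, and suppose $\theta n\ge64/s^2$. Outside an event of probability at most
\[
33^m\bigl(e^2(1+1/\theta)\bigr)^{\theta n}\,\prob\bigl(\mathrm{Bin}(n,p)\le2\theta n\bigr),
\]
every slow path satisfies
\begin{equation}\label{eq:path}
\sum_{t=1}^n|\langle X_t,y_{t-1}\rangle|\ge r\sqrt{\theta n}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=(\theta n)^{-1/2}\le s/8$. Let $x_t=X_t/\|X_t\|$, or a fixed unit vector if $X_t=0$.

\emph{Codes.} Fix a $1/8$-net $\mathcal V$ of the ball of radius $2$, with $|\mathcal V|\le33^m$. A \emph{code} is a pair $(v_0,k)\in\mathcal V\times\Z^n$ with $\|k\|_1\le\theta n$. With $\lambda=\theta/(1+\theta)$, the number of choices of $k$ is at most
\[
\lambda^{-\theta n}\Bigl(\sum_{j\in\Z}\lambda^{|j|}\Bigr)^n=(1+1/\theta)^{\theta n}(1+2\theta)^n\le\bigl(e^2(1+1/\theta)\bigr)^{\theta n}.
\]
A code defines vectors $v_t=v_{t-1}+\Delta k_tx_t$. Call $t$ a \emph{hit} if
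\[
|\langle X_t,v_{t-1}\rangle|\ge s\max\{r,\|X_t\|\}\,\|v_{t-1}\|.
\]
For a fixed code, $v_{t-1}$ depends only on $X_1,\dots,X_{t-1}$. Each $t$ is thus a hit with conditional probability at least $p$, and the number of hits stochastically dominates $\mathrm{Bin}(n,p)$. Outside an event of the stated probability, every code has more than $2\theta n$ hits. We assume this from now on.

\emph{Encoding a slow path.} Put $b_t=c_t\|X_t\|$, so that $2\Delta\sum|b_t|\le1/25$. Choose $v_0\in\mathcal V$ within $1/8$ of $y_0$. We construct $k$ recursively, writing $d_t=y_t-v_t$. Let $\alpha_t=\langle x_t,d_{t-1}\rangle$, and let $k_t$ be $(\alpha_t+b_t)/\Delta$ rounded toward zero. Define
\[
g_t=\Delta k_t-b_t,\qquad\alpha_t'=\alpha_t-g_t,\qquad d_t'=d_{t-1}-g_tx_t.
\]
Then $d_t=d_t'+z_t$. The rounding ensures that $|\alpha_t'|<\Delta$ and $\alpha_t'k_t\ge0$. Therefore
\begin{equation}\label{eq:track}
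\|d_t'\|^2-\|d_{t-1}\|^2=-g_t^2-2\alpha_t'g_t\le-g_t^2+2\Delta|b_t|.
\end{equation}
Note that $\|d_0\|^2+1/25\le1/16$. Using $\sqrt{(A+B)^2+c}\le\sqrt{A^2+c}+B$ for $A,B,c\ge0$, we obtain by induction
\[
\max\{\|d_t'\|,\|d_t\|\}\le\Bigl(\|d_0\|^2+2\Delta\sum_{j\le t}|b_j|\Bigr)^{1/2}+\sum_{j\le t}\|z_j\|\le\frac12.
\]
Consequently $\|d_t\|^2\le\|d_t'\|^2+\|z_t\|$, and summing \eqref{eq:track} gives
\begin{equation}\label{eq:mistakes}
\sum_{t=1}^ng_t^2\le\frac1{16}+\frac14=\frac5{16}.
\end{equation}
If $k_t\ne0$, then $g_t^2\ge2\Delta|g_t|-\Delta^2\ge\Delta^2|k_t|-2\Delta|b_t|$. Hence $\Delta^2\|k\|_1\le5/16+1/25<1$, and $(v_0,k)$ is a code.

\emph{Transferring the hits.} If $|\alpha_t|>2\Delta$, then $|g_t|>\Delta$. By \eqref{eq:mistakes}, this happens for at most $\theta n$ indices. So at least $\theta n$ hits have $|\alpha_t|\le2\Delta$. Since $\|v_{t-1}\|\ge\|y_{t-1}\|-\|d_{t-1}\|\ge1/2$, each of them satisfies
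\[
|\langle X_t,y_{t-1}\rangle|\ge\Bigl(\frac s2-2\Delta\Bigr)\max\{r,\|X_t\|\}\ge2\Delta r.
\]
Summing over these indices proves \eqref{eq:path}.
\end{proof}

\section{Theoretical Analysis for a Fixed Neuron}\label{app:edge}
\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Rescale so that $\delta=r=1$. Put $\lambda=p/4$, $R=1/(\lambda s)$ and $H_t=\|X_t\|^2-|\langle X_t,u_{t-1}\rangle|$. The numbers $\eta_t=2\dist(w_t,\A)\in[0,1]$ are deterministic. Lemma~\ref{lem:step}(d) and convexity give
\[
e^{\lambda\|u_t\|^2}\le e^{\lambda\|u_{t-1}\|^2}\bigl(1-\eta_t+\eta_te^{\lambda H_t}\bigr).
\]
Moreover,
\[
e^{\lambda H_t}\le e^{\lambda\|X_t\|^2}-(1-e^{-1})\min\{1,\lambda|\langle X_t,u_{t-1}\rangle|\}.
\]
By Jensen's inequality, the conditional mean of $e^{\lambda H_t}$ given the past is at most $e^{p/4}\le4/3$. When $\|u_{t-1}\|\ge R$, it is at most $e^{p/4}-(1-e^{-1})p\le1-p/3$. Thus $M_t=\E e^{\lambda\|u_t\|^2}$ satisfies
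\[
M_t\le(1-\eta_tp/3)M_{t-1}+\tfrac43\eta_te^{\lambda R^2}.
\]
Since $M_0=1$, induction gives $M_t\le(4/p)e^{\lambda R^2}$. Markov's inequality completes the proof.
\end{proof}

\section{Theoretical Analysis for Deep Random Networks}\label{app:tanh}
\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
All constants here may depend on $g$. We follow the Gram matrices of the unquantized activations through the variance and correlation maps used in \cite{Poole}.

\emph{An invariant set.} Let $\zeta\sim\mathcal N(0,1)$ and $F(x)=\E\tanh^2(g\sqrt x\,\zeta)$. The function $F$ is increasing, and $F(x)/x\to g^2>1$ as $x\to0$. Fix $\alpha\in(0,1)$ with $F(\alpha)>\alpha$.

Expand $\tanh(g\sqrt x\,\zeta)/\sqrt{F(x)}$ in orthonormal Hermite polynomials, with coefficients $c_l(x)$. Only odd $l$ occur, and $\sum_lc_l(x)^2=1$. The function is not linear, so by compactness there is $\beta\in(0,1/2)$ with $c_1(x)^2\le1-2\beta$ on $[\alpha,1]$. For $x,x'\in[\alpha,1]$ and $|\omega|\le\beta$, it follows that
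\begin{equation}\label{eq:corr}
\Bigl|\sum_lc_l(x)c_l(x')\omega^l\Bigr|\le(1-2\beta)|\omega|+|\omega|^3\le(1-\beta)|\omega|.
\end{equation}
Call a symmetric $m\times m$ matrix $G$ \emph{good} if
\[
\alpha\le G_{jj}\le1,\qquad|G_{jk}|\le\frac\beta m\sqrt{G_{jj}G_{kk}}\quad(j\ne k).
\]
By Gershgorin's theorem applied to the associated correlation matrix, a good matrix has spectrum in $[\alpha/2,2]$.

Condition on $Z=X^{(i-1)}\in[-1,1]^{m\times N}$, and suppose that $ZZ^\top/N$ is good. The columns of $X^{(i)}$ are then independent copies of $Y=\tanh(Zw)$, where $w$ is uniform on $[-a,a]^N$. Let $H=\E YY^\top$, and define $H^0$ in the same way with $w\sim\mathcal N(0,g^2I/N)$. Mehler's formula and \eqref{eq:corr} give
\[
H^0_{jj}\ge F(\alpha),\qquad|H^0_{jk}|\le(1-\beta)\frac\beta m\sqrt{H^0_{jj}H^0_{kk}}\quad(j\ne k).
\]
Put $c_0=\min\{F(\alpha)-\alpha,\alpha\beta^2/2\}$. Any symmetric matrix with diagonal at most $1$ and within $c_0/m$ of $H^0$ entrywise is good, because $(1-\beta)\beta(1+c_0/\alpha)+c_0/\alpha\le\beta$.

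The third partial derivatives of $w\mapsto Y_jY_k$ are bounded by an absolute constant. Replacing the coordinates of $w$ by Gaussians one at a time, with Taylor's formula, therefore gives
\[
|H_{jk}-H^0_{jk}|\le Cg^3N^{-1/2}\le\frac{c_0}{2m}.
\]
In particular $H$ is good. By Hoeffding's inequality, $X^{(i)}X^{(i)\top}/N$ is within $c_0/(2m)$ of $H$ entrywise, and hence good, except with probability $2m^2\exp(-c_0^2N/(8m^2))\le\epsilon/(4L)$. The same inequality shows that $XX^\top/N$ is good except with probability $\epsilon/(4L)$. So all $L+1$ Gram matrices are good with probability at least $1-\epsilon/2$.

\emph{The activations are spread.} Condition again on $Z$ as above, and let $v$ be a unit vector. Since $H$ is good, $\E\langle Y,v\rangle^2\ge\alpha/2$. The function $w\mapsto\langle\tanh(Zw),v\rangle$ is odd and has Lipschitz constant at most $\|Z\|\le\sqrt{2N}$. The vector $w$ is the image of a standard Gaussian vector under an $a$-Lipschitz map, obtained by applying the rescaled normal distribution function to each coordinate. Gaussian concentration thus gives $\E\langle Y,v\rangle^4\le Cg^4$. By the Paley--Zygmund inequality, $\prob(|\langle Y,v\rangle|\ge\sqrt\alpha/2)\ge p$ for some $p=p(g)>0$. As $\|Y\|\le\sqrt m$, the vector $Y$ is spread with $r=\sqrt m$ and $s^{-2}=4m/\alpha$.

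\emph{Conclusion.} The alphabet has $\delta=4a$, and all neurons have margin $1/4$. Apply Theorem~\ref{thm:main} to $X^{(0)}$, and conditionally to each of $X^{(1)},\dots,X^{(L-1)}$, with failure probability $\epsilon/(2L)$ each. With total probability at least $1-\epsilon$, all Gram matrices are good and these $L$ matrices are $(\sqrt m,\Lambda)$-stable, where $\Lambda\le C(m+\ell)$. Condition \eqref{eq:width} reads $2a\Lambda\le1$ and follows from the assumption on $N$. Theorem~\ref{thm:deep} gives
\[
\|X^{(i)}-\Xt^{(i)}\|_F^2\le N\Lambda(4a)^2m=48g^2\Lambda m,
\]
while goodness gives $\|X^{(i)}\|_F^2\ge\alpha mN$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
Rescale so that $\delta=r=1$, and put $x_t=X_t/\|X_t\|$. Suppose that $w_t=1/2$. Any choice of $q_t$ has $|\rho|\ge1/2$, where $\rho=w_t-q_t$. Thus $(a+\rho)^2-a^2\ge1/8-2a^2$ for all real $a$, and
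\begin{equation}\label{eq:gain}
\|u_t\|^2-\|u_{t-1}\|^2\ge\tfrac18\|X_t\|^2-2\langle x_t,u_{t-1}\rangle^2.
\end{equation}
Call $t$ a \emph{success} if $\|X_t\|^2\ge1/2$ and $|\langle x_t,u_{t-1}\rangle|\le1/8$. At a success the right side of \eqref{eq:gain} is at least $1/32$.

The vector $x_t$ is uniform on the sphere and independent of $\|X_t\|$. We have $\prob(\|X_t\|^2\ge1/2)\ge1/2$, and $\prob(|\langle x_t,v\rangle|\le z)\ge c\min\{1,z\sqrt m\}$ for unit $v$ and $z>0$. Hence, if $k\ge m$ and $\|u_{t-1}\|^2\le k$, the conditional probability of a success is at least $c_0\sqrt{m/k}$, where $c_0\in(0,1)$ is absolute.

(a) Since $\E\|X_t\|^2=m/(m+2)\ge1/2$, taking expectations in \eqref{eq:gain} gives $\E\|u_t\|^2\ge(1-2/m)\E\|u_{t-1}\|^2+1/16$. Therefore $\E\|u_N\|^2\ge(1-e^{-2})m/32$.

For the second term of $\Gamma$ we use the block argument of \cite[Proposition 2.1]{ANSV}, keeping track of the dimension. Let $x=m^{-1}\log N$ and $k=\lfloor c_1\log N/\log(e+x)\rfloor$, with $c_1$ a small absolute constant. If $k<m$, the previous bound suffices. Otherwise $1\le k/m\le x$. Whatever the past, $\|u_t\|^2$ exceeds $k$ at the start of, or during, a given run of $33k$ steps with probability at least
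\[
\bigl(c_0\sqrt{m/k}\bigr)^{33k}\ge e^{-Ck\log(e+x)}\ge N^{-1/2}.
\]
There are at least $\sqrt N$ disjoint such runs. Thus $\max_t\|u_t\|^2>k$ with probability at least $1-1/e$, which proves (a).

(b) Choose the weights while running GPFQ. At a success set $w_t=1/2$. At any other time set $w_t=\pm\qm$, with the sign of $\langle X_t,u_{t-1}\rangle$. The quantizer then saturates, so $q_t=w_t$ and $u_t=u_{t-1}$. Thus $\|u_t\|$ never decreases.

Take $k=m^{1/3}N^{2/3}\ge m$. As long as $\|u_{t-1}\|^2\le k$, a success has conditional probability at least $c_0\sqrt{m/k}=c_0k/N$. By Chernoff's inequality, with probability at least $1-e^{-c_0k/8}$, either the level $k$ is exceeded or there are at least $c_0k/2$ successes. In both cases $\|u_N\|^2\ge c_0k/64$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}
Two nearly parallel vectors drive the error in a transverse direction. A similar mechanism produces rare excursions in \cite[Proposition 2.3]{ANSV}; here it produces a typical drift.

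Call the three values of $X_t$ types I, II and III, in the order listed. Types I and III alone give \eqref{eq:second} with $s_0^2=p$. Write the current error as $(\alpha,\beta)$. By Lemma~\ref{lem:step}(a), $\|u_t\|\le\sqrt N$, so $|\tau\alpha|\le1/100$ at all times. We check inductively that $\beta\in\frac19\Z$ and $|\beta|\le4/9$.

At a column of type I, GPFQ rounds $1/3+3\beta\in\frac13\Z\cap[-1,5/3]$. Since $K\ge2$, it does not saturate, and the new value of $\beta$ lies in $\{0,\pm1/9\}$.

At a column of type II, GPFQ rounds $1/3+(\tau\alpha+\beta)/(1+\tau^2)$. This differs from $1/3+\beta\in\frac19\Z$ by less than $1/18$, so the two numbers have the same nearest integer. Starting from $\beta_0\in\{0,\pm1/9\}$, successive columns of type II therefore give the periodic sequences
\[
w_t-q_t=\tfrac13,\ -\tfrac23,\ \tfrac13,\ \dots\qquad\text{and}\qquad\beta=\beta_0+\tfrac13,\ \beta_0-\tfrac13,\ \beta_0,\ \dots
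\]
A column of type III leaves $\beta$ unchanged. This completes the induction.

Extend the sequence of types indefinitely and delete type III. The columns of type I then separate runs of type II whose lengths are independent and equal to $j\ge0$ with probability $2^{-j-1}$. The sum of $w_t-q_t$ over a completed run is $0$, $1/3$ or $-1/3$ according as $j\equiv0$, $1$ or $2\pmod3$. This function of $j$ has mean $\frac13(\frac27-\frac17)=\frac1{21}$.

Among the first $N$ columns, the number of type I is at least $N/3-o(N)$ in probability, and an unfinished run contributes at most $1/3$ in absolute value. By the law of large numbers, the columns of type II increase $\alpha$ by at least $\tau N/64$ in total, with probability tending to one.

Since $pN\ge phN\to\infty$, there are at most $2pN$ columns of type III with probability tending to one. Together they change $\alpha$ by at most $2pN(K+1)h=\tau N/100$. Hence, with probability tending to one,
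\[
\|u_N\|\ge\tau N\Bigl(\frac1{64}-\frac1{100}\Bigr)\ge\frac{\sqrt N}{20000},
\]
which proves the theorem. \qed

\end{document}
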